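# Tight Guarantees for Static GPU Pricing via Minimum Order Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much revenue a GPU vendor with capacity $B$ gives up by committing to one anonymous price menu. In the *sales* model of Yu, Zhang, Zheng and Kandasamy, we show that the worst-case loss is exactly a factor of $3$, against both the optimal auction and the ex-ante benchmark. The previous guarantee was $1/5$ and required regular value distributions, whereas ours needs only a finite mean. The menu charges monopoly prices for a common per-GPU cost and imposes a *minimum order size*. When no request exceeds $B/k$, the same method earns $\frac{k}{2k+1}$ of the ex-ante benchmark, which is best possible for every $k$. We also show that adaptive pricing can beat every static menu by a factor of $2.691$, although the factor for unit demands is $2$. Finally, we extend the method to stationary *rentals* with arbitrary job sizes and durations.

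## 1 Introduction

GPU vendors often leave one price list in place while orders of very different sizes draw down a finite stock. Yu et al. [12] recently modeled this market. Under Myerson's regularity [11], they construct a static menu that earns $1/5$ of the optimal auction revenue. A second menu earns $\frac{1-\epsilon}{2}$ of an ex-ante benchmark when all requests are at most $\epsilon B$.

*Limits of static menus.* If every customer wants one unit, a static price loses exactly a factor of $2$ in the worst case [6]. It cannot both wait for rare high values and clear the stock. Heterogeneous demands add a second difficulty, since one cheap sale can block a valuable large order. Existing menus handle this by choosing between the small requests and the large ones, and they pay the losses of both subproblems.

**This work.** We ask for the exact cost of committing to a static menu, and for the simplest menu that attains it. It turns out that the vendor never needs to close the large sizes. Closing the sizes below a well-chosen cutoff gives the optimal guarantee.

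### 1.1 Summary of our results and methods

**GPU sales (§2).** *Hardness results.* No static menu can guarantee more than $1/3$ of the optimal auction revenue. For requests of size at most $B/k$, none can guarantee more than $\frac{k}{2k+1}$ of the ex-ante benchmark. Comparing with adaptive pricing, or assuming regularity, still leaves a gap above $2.67$ (Thm. 1).

*Methods.* We compute two price curves from the dual of the ex-ante program and try every minimum order size with each. The best candidate attains $1/3$ (Thm. 2) and $\frac{k}{2k+1}$ (Thm. 3).

**GPU rentals (§3).** Under stationary demand, one such menu earns at least $1/6$ of the optimal adaptive revenue. The factor tends to $1/4$ as the horizon grows (Thm. 4). Appendix A compares these results with earlier ones.

**Related work.** The factor $1/5$ in [12] comes from the static knapsack prices of Dütting et al. [5]. Dizdar et al. [4] show that static nonlinear prices are asymptotically optimal in large markets under regularity. Knapsack contention resolution achieves $1/(3+e^{-2})$ in a fixed order [8], $1/3$ in a forward-backward order [10], and $1/4$ with stationary reuse [2]. These schemes use state-dependent admission rules, so they do not yield static menus.

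We borrow several ideas. Choosing once between two ex-ante prices follows [6]. Identity (3) is a form of the revenue-utility decomposition; see [3]. Comparing usage with two complementary thresholds appears in [8], whose three-size example we also adapt in Theorem 1(d). The sizes in Theorem 1(c) come from harmonic bin packing [9]. Lemma 3 uses the "new better than used" argument for passage times [7].

## 2 GPU Sales

**Model.** We use the model of [12]. A vendor with $B$ GPUs faces $m$ customers in sequence. Their types $(V_i,N_i)$ are i.i.d. from a known distribution with $1\le N_i\le\overline N\le B$ and $\mathbb E[V_i]<\infty$. Value and size may be dependent.

The vendor posts a menu $p:[B]\to[0,\infty]$, where the price $\infty$ closes a size. Customer $i$ *submits* if $V_i\ge p(N_i)$. She is then served, and pays $p(N_i)$, if $N_i$ GPUs remain. Write $\mathrm{Rev}(p)$ for the expected revenue and $\mathrm{OPT}=\sup_p\mathrm{Rev}(p)$.

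Let $U_i$ be the number of GPUs sold to the first $i$ customers. Let $\tau$ be independent and uniform on $\{0,\dots,m-1\}$. Define the *demand*, *load* and *availability*
$$q_n(x)=m\Pr[N=n,\,V\ge x],\qquad \ell(p)=\sum_n n\,q_n(p(n)),\qquad \alpha(n)=\Pr[U_\tau\le B-n].$$
Availability depends on the menu and is defined even for closed sizes. It is nonincreasing in $n$ and lies in $[1/m,1]$. By independence, the expected number of sales of size $n$ is $q_n(p(n))\,\alpha(n)$. We set $\infty\cdot0=0$.

**Benchmarks.** Let $\mathrm{OPT}_{\rm ad}$ be the optimal revenue of adaptive posted pricing. Let $\mathrm{OPT}_{\rm auc}$ be that of a Bayesian incentive compatible, individually rational auction that sees all sizes and collects all bids at once. The ex-ante benchmark ranges over random menus $P$:
$$\mathrm{EA}^\star=\sup\Big\{\mathbb E\sum_nP(n)\,q_n(P(n))\;:\;\mathbb E\,\ell(P)\le B\Big\}.\tag{1}$$
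Under regularity the revenue curves are concave, and (1) equals the convex program of [12]. In general,
$$\mathrm{OPT}\le\mathrm{OPT}_{\rm ad}\le\mathrm{OPT}_{\rm auc}\le\mathrm{EA}^\star .$$
The last inequality is the standard ex-ante relaxation [1, 6]: for a customer of known size, a truthful auction earns no more than a lottery over prices with the same sale probability.

**Hardness result.** We first bound what any static menu can achieve. Let $t_1=2$ and $t_{j+1}=t_j(t_j-1)+1$, and put $H=\sum_j 1/(t_j-1)=1.6910\ldots$

**Theorem 1** (Limits of static menus)**.** *For every $\delta>0$ and integer $k\ge1$, each of the following holds on some instance.*

*(a) Values are atomless and $\mathrm{OPT}_{\rm auc}/\mathrm{OPT}\ge3-\delta$.*

*(b) $\overline N\le B/k$ and $\mathrm{EA}^\star/\mathrm{OPT}\ge2+1/k-\delta$.*

*(c) $\mathrm{OPT}_{\rm ad}/\mathrm{OPT}\ge1+H-\delta$.*

*(d) Every conditional value distribution is uniform, hence regular, and $\mathrm{EA}^\star/\mathrm{OPT}\ge2.672$.*

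Appendix B.1 gives the constructions.

### 2.1 Minimum-order menus

Suppose each GPU had a cost $\mu\ge0$. Ignoring capacity, the best profit from size $n$ would be
$$h_n(\mu)=\max_{x\in[\mu n,\infty]}(x-\mu n)\,q_n(x).$$
Call a menu *$\mu$-optimal* if every entry attains this maximum. Weak duality in (1) gives
$$\mathrm{EA}^\star\le\mu B+\sum_nh_n(\mu).\tag{2}$$

**Lemma 1** (Two price curves)**.** *There are $\mu\ge0$ and $\mu$-optimal menus $p^{\rm lo}\le p^{\rm hi}$ with $\ell(p^{\rm hi})\le B$, and with $\ell(p^{\rm lo})\ge B$ if $\mu>0$.*

Fix these objects and write $h_n=h_n(\mu)$. A *minimum-order menu* is $p^{\rm lo}$ or $p^{\rm hi}$ with all sizes below some $s\in[B]$ closed. Splitting each payment into cost and profit gives its revenue:
$$\mathrm{Rev}=\mu\,\mathbb E[U_m]+\sum_{n\ge s}h_n\,\alpha(n).\tag{3}$$
Let $p^{\rm MO}$ be the best minimum-order menu.

There are at most $2\overline N$ nontrivial candidates. Each is evaluated in $O(mB\overline N)$ arithmetic operations by propagating the law of $U_i$. For finitely supported values, $\mu$ is found by scanning $0$ and the breakpoints of the piecewise linear functions $h_n(\cdot)$.

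**Theorem 2** (Guarantee of minimum-order menus)**.** *For every instance, $\mathrm{Rev}(p^{\rm MO})\ge\frac13\mathrm{EA}^\star$.*

With Theorem 1(a), this shows that the worst-case values of $\mathrm{EA}^\star/\mathrm{OPT}$ and $\mathrm{OPT}_{\rm auc}/\mathrm{OPT}$ are both exactly $3$. The proof is in Appendix B.2.

*Proof outline and intuition.* We assign weights to the candidates by raising the minimum order gradually. Each size is closed once it has accumulated one unit of availability. We switch from $p^{\rm lo}$ to $p^{\rm hi}$ at a point that makes the weighted sales equal $B$. By (3), the weighted revenue is then the right side of (2), so it suffices to bound the total weight by $3$.

Two units of weight are spent making a threshold size and the size $B$ available. The rest is charged to congestion. Since prices only rise along the way, the first unit of weight faces the most demand. Its sales limit the congestion charge to one unit.

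### 2.2 Small jobs

The same menu remains worst-case optimal when request sizes are capped.

**Theorem 3** (Small-job guarantee)**.** *If $\overline N\le B/k$ for an integer $k\ge1$, then $\mathrm{Rev}(p^{\rm MO})\ge\frac{k}{2k+1}\mathrm{EA}^\star$.*

The proof is in Appendix B.3, and Theorem 1(b) shows tightness. Taking $k=\lfloor1/\epsilon\rfloor$ strictly improves the factor $\frac{1-\epsilon}{2}$ of [12] for every $\epsilon\in(0,1)$, without regularity.

## 3 GPU rentals

**Model and objective.** In the rental model of [12], one customer arrives in each of $T$ slots. A served job holds $N$ GPUs for $\Lambda\le L_{\max}$ slots, and menus price pairs $(n,\lambda)$. We assume i.i.d. types with finite mean value. Here $\mathrm{OPT}_{\rm ad}$ denotes the optimal adaptive rental revenue. Minimum-order menus are defined as before, except that a job's cost is $\mu n\min\{\lambda,T\}/T$.

**Theorem 4** (Static rental guarantee)**.** *Let $L=\min\{L_{\max},T\}$. For a suitable $\mu$, some minimum-order menu $p$ satisfies*
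$$\mathrm{Rev}(p)\ge\frac{\mathrm{OPT}_{\rm ad}}{4+2(L-1)/T}\ge\frac{\mathrm{OPT}_{\rm ad}}6 .$$

The proof is in Appendix B.4. The static rental guarantees in [12, Cor. 2] compare with the best static menu and vanish as $\overline N\to B$. Their slackened policy gives a better factor for very small jobs.

## 4 Conclusion

A static menu for GPU sales loses exactly a factor of $3$ against the optimal auction in the worst case. A minimum order size is the only admission control needed to attain this. The gap to adaptive pricing lies in $[2.691,3]$, and the gap to $\mathrm{EA}^\star$ under regularity lies in $[2.672,3]$. We do not determine these two constants, and we do not claim that Theorem 4 is tight.

*Limitations.* We assume known distributions and i.i.d. arrivals. As in [12], customers cannot pad or split their requests.

## References

[1] S. Alaei. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM J. Comput.*, 43(2), 2014.

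[2] M. R. Aminian, R. Niazadeh, and P. Nuti. Stationary online contention resolution schemes: Theory and applications to Bayesian online resource allocation. arXiv:2603.21532, 2026.

[3] S. Chawla, N. Devanur, and T. Lykouris. Static pricing for multi-unit prophet inequalities. *Oper. Res.*, 72(4), 2024.

[4] D. Dizdar, A. Gershkov, and B. Moldovanu. Revenue maximization in the dynamic knapsack problem. *Theoretical Economics*, 6(2), 2011.

[5] P. Dütting, M. Feldman, T. Kesselheim, and B. Lucier. Prophet inequalities made easy: Stochastic optimization by pricing nonstochastic inputs. *SIAM J. Comput.*, 49(3), 2020.

[6] P. Dütting, F. Fischer, and M. Klimm. Revenue gaps for static and dynamic posted pricing of homogeneous goods. arXiv:1607.07105, 2016.

[7] J. D. Esary, A. W. Marshall, and F. Proschan. Shock models and wear processes. *Ann. Probab.*, 1(4), 1973.

[8] J. Jiang, W. Ma, and J. Zhang. Tight guarantees for multi-unit prophet inequalities and online stochastic knapsack. *SODA*, 2022.

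[9] C. C. Lee and D. T. Lee. A simple on-line bin-packing algorithm. *J. ACM*, 32(3), 1985.

[10] W. Ma, C. MacRury, and C. Stein. Forward-backward contention resolution schemes for fair rationing. arXiv:2502.09521, 2025.

[11] R. B. Myerson. Optimal auction design. *Math. Oper. Res.*, 6(1), 1981.

[12] Y. Yu, H. Zhang, Z. Zheng, and K. Kandasamy. Approximation algorithms for GPU pricing under finite capacity. *NeurIPS*, 2026.

# Appendix

## A Summary of our results

| Setting | Static menus in [12] (regular values) | This paper (arbitrary values) |
|---|---|---|
| Sales, any sizes | $\frac15\mathrm{OPT}_{\rm auc}$ | $\frac13\mathrm{EA}^\star$, tight even against $\mathrm{OPT}_{\rm auc}$ |
| Sales, $\overline N\le B/2$ | $\frac13\mathrm{OPT}_{\rm auc}$ | $\frac25\mathrm{EA}^\star$, tight |
| Sales, $\overline N\le B/k$ | $\frac{k-1}{2k}\mathrm{EA}^\star$ | $\frac k{2k+1}\mathrm{EA}^\star$, tight |
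| Stationary rentals, any sizes | No constant factor | $\mathrm{OPT}_{\rm ad}/(4+2(L-1)/T)$ |

## B Proofs for GPU sales and rentals

Let $g(x)=(1-e^{-x})/x$ with $g(0)=1$, and let $\psi(x)=1/g(x)=x+x/(e^x-1)$. The function $\psi$ is increasing and convex, and $\psi(x)-x$ is positive and decreasing.

### B.1 Proof of Theorem 1

The *count* of a group of customers is its expected number of arrivals. All limits are taken as $K\to\infty$. If a menu attracts at least $x>0$ submissions in expectation, then
$$\alpha(B)\le\frac1m\sum_{i=0}^{m-1}\Big(1-\frac xm\Big)^i\le\frac1x,\tag{4}$$
because the first submission is always served.

**(a)** Let $B=K^2$ and $m=K^4$. There are three groups:

- size $B$, value $K$, count $1/K$;
- size $1$, value $1/K$, count $K$;
- size $1$, value $1/K^2$, all other customers.

Multiply each value by an independent $\mathrm{Unif}[1,1+1/K]$ factor.

Fix a menu, and let $\theta$ be the submission probability in the second group. The following bounds hold up to the factor $1+1/K$. If the third group submits with positive probability, then $\theta=1$ and size $1$ earns at most $B/K^2=1$. Otherwise size $1$ earns at most $\theta$. By (4), size $B$ earns at most $\min\{1,1/(\theta K)\}$. Hence $\mathrm{OPT}\le(1+1/K)^2$.

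An auction can first offer the whole stock at price $K$ to the size-$B$ customers. This earns $1-o(1)$ and leaves the stock unsold with probability $1-o(1)$. It then offers single GPUs at price $1/K$ to the first $m-K^3$ customers and at price $1/K^2$ to the rest. Each of these two stages earns $1-o(1)$.

**(b)** All customers have size $K$. Let $B=(k+1)K-1$ and $m=K$, so at most $k$ customers can be served. Value $K$ has count $1/K$, and everyone else has value $1/k$. Every price earns at most $1$.

In (1), post $1/k$ with probability $(B-1)/K^2$ and post $K$ otherwise. The expected load is at most $B$, and the objective tends to $\frac{k+1}k+1$.

**(c)** Fix $J\ge2$. For $j\le J$, class $j$ has size $n_j=B/t_j+1$ and value $1/(t_j-1)$. Since $\sum_{j\le J}1/t_j<1$, we can fix a large multiple $B$ of $t_1\cdots t_J$ such that $\sum_jn_j\le B$ and $(t_j-1)n_j\le B$ for all $j$. Let $m=K^J$. A rare group has size $B$, value $K$ and count $1/K$. Class $j<J$ has count $K^j$, and all other customers belong to class $J$.

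Fix a menu. If no class submits, the rare group yields at most $1$. Otherwise, let $j$ be the largest index of a submitting class. By (4), the rare group yields $o(1)$. With probability $1-o(1)$, the first $t_j-1$ submissions exist and all belong to class $j$. They pay at most $1$ in total and leave fewer than $n_j$ GPUs, so no later submission fits. Revenue from the classes never exceeds the constant $B$. Thus $\mathrm{OPT}\le1+o(1)$.

An adaptive policy reserves $J$ final blocks of $\lfloor m/\sqrt K\rfloor$ customers each. Before them it offers only size $B$, at price $K$. In block $j$ it offers only size $n_j$, at its value, until one sale occurs. Its revenue tends to $1+\sum_{j\le J}1/(t_j-1)$. Now take $J$ large.

**(d)** Put
$$x_0=1+e^{-2},\qquad v=\psi'(x_0)\in(0,1),\qquad a=1-v(1-e^{-2}),\qquad b=\psi(x_0)-vx_0 .$$
Both $a$ and $b$ are positive. Let $B=2K^2$ and $m=K^2$. Sizes $1$, $K^2+1$ and $B$ have counts $K$, $2$ and $1/K$. Their values are $a/K$, $v$ and $bK$, each multiplied by $\mathrm{Unif}[1,1+1/K]$. All other customers have size $2$ and values uniform on $[0,m^{-2}]$, so they contribute $o(1)$.

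Pricing the three main sizes at their lowest values, and closing size $2$, gives load $(1+o(1))B$. Hence $\mathrm{EA}^\star\ge a+2v+b-o(1)$, where $a+2v+b=1+\psi(x_0)=2.6728\ldots$

Fix a menu. Let $\theta$ be the submission probability of size $1$. Let $x\le2$ be the expected number of submissions of size $K^2+1$, of which at most one is served. We apply (4) in two cases.

- If $\theta\ge K^{-1/2}$, then $\alpha(B)=o(1)$. The revenue is at most $a+v(1-e^{-2})+o(1)=1+o(1)$.
- Otherwise size $1$ earns $o(1)$ and $\alpha(B)\le g(x)+o(1)$. The revenue is at most $(vx+b)g(x)+o(1)$. This is at most $1+o(1)$, because $vx+b$ is a tangent to the convex function $\psi$. □

### B.2 Proof of Theorem 2

*Proof of Lemma 1.* Each $q_n$ is nonincreasing and left-continuous, hence upper semicontinuous. The finite mean gives $xq_n(x)\to0$ as $x\to\infty$. So the maximum defining $h_n(\cdot)$ is attained. Also $h_n(\cdot)$ is Lipschitz, since $q_n\le m$. Let $\mu$ be the infimum of the costs that admit an optimal menu of load at most $B$. All sufficiently large costs do.

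Suppose $\mu_j\to\mu$ and $p_j$ is $\mu_j$-optimal. Pass to a subsequence along which $p_j(n)\to p(n)\in[\mu n,\infty]$ and $q_n(p_j(n))\to\bar q_n$ for all $n$. Then $q_n(p(n))\ge\bar q_n$ and $h_n(\mu)=(p(n)-\mu n)\bar q_n$. Hence $p$ is $\mu$-optimal and has load at least $\lim_j\ell(p_j)$.

If $q_n(p(n))>\bar q_n$, maximality forces $p(n)=\mu n$ and $h_n(\mu)=0$. Closing all such sizes gives a $\mu$-optimal menu with load at most $\lim_j\ell(p_j)$.

Taking $\mu_j\ge\mu$ from the set defining the infimum therefore yields a $\mu$-optimal menu of load at most $B$. If $\mu=0$, use it as both curves. If $\mu>0$, taking $\mu_j<\mu$ yields another with load at least $B$. Let $p^{\rm lo}$ and $p^{\rm hi}$ be the entrywise minimum and maximum of the two. □

**The sweep.** Fix $\sigma\in[0,m]$. We assign a minimum-order menu to each position $z$ in an interval $[0,M)$, and use the subscript $z$ for quantities under that menu. Each position represents a separate run with all $m$ customers.

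Positions $z<\sigma$ use $p^{\rm lo}$ and positions $z\ge\sigma$ use $p^{\rm hi}$. All sizes in $[B]$ start open, including those of probability zero. Size $n$ is closed from the position $z_n$ at which
$$\int_0^{z_n}\alpha_z(n)\,dz=1.\tag{5}$$
Availability is nonincreasing in $n$ and lies in $[1/m,1]$. Hence $1\le z_1\le\dots\le z_B\le m$, and every menu in the sweep is a minimum-order menu. Set $M=z_B$.

Let $\theta_n$ be the part of the integral (5) that lies before $\sigma$. The total sales are
$$Z:=\int_0^M\mathbb E_z[U_m]\,dz=\sum_nn\big[\theta_nq_n(p^{\rm lo}(n))+(1-\theta_n)q_n(p^{\rm hi}(n))\big].$$
Before $\sigma$, the sweep agrees with the one that never switches curves. So $\theta_n$ is continuous in $\sigma$, equals $0$ at $\sigma=0$, and equals $1$ at $\sigma=m$.

If $\mu>0$, Lemma 1 lets us choose $\sigma$ with $Z=B$. If $\mu=0$, choose $\sigma=0$. In both cases $Z\le B$ and $\mu Z=\mu B$. Now (3), (5) and (2) give
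$$M\cdot\mathrm{Rev}(p^{\rm MO})\ge\int_0^M\mathrm{Rev}_z\,dz=\mu B+\sum_nh_n\ge\mathrm{EA}^\star.\tag{6}$$
It remains to prove $M\le3$.

**Lemma 2** (Length of the sweep)**.** *For every integer $1\le d\le(B+1)/2$,*
$$M\le2+\int_0^1\Pr\nolimits_z[U_\tau>B-d]\,dz+\int_1^M\Pr\nolimits_z[U_\tau\ge d]\,dz .$$

*Proof.* By (5) for size $d$,
$$z_d=1+\int_0^{z_d}\Pr\nolimits_z[U_\tau>B-d]\,dz.$$
After $z_d$, every open size exceeds $d$, so either $U_\tau=0$ or $U_\tau\ge d$. By (5) for size $B$, $\int_0^M\Pr_z[U_\tau=0]\,dz=1$. Therefore
$$M-z_d\le1+\int_{z_d}^M\Pr\nolimits_z[U_\tau\ge d]\,dz.$$
Add the two displays. On $[1,z_d]$, use that $U_\tau>B-d$ implies $U_\tau\ge d$. □

We next compare the usage seen by a random arrival with the final usage. Fix $d$ as in Lemma 2. Let $X_i$ be the total size of the submissions of size at most $B-d$ among the first $i$ customers, whether served or not. Define
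$$r=\Pr[X_\tau<d],\qquad F=\Pr[U_m\ge d]+\Pr[U_m>B-d].$$

**Lemma 3** (Congestion versus sales)**.** *For every static menu and every $\rho\in[0,1]$:*

*(i) if $r\le\rho$, then $(1+\rho)\Pr[U_\tau>B-d]\le F-(1-\rho)$;*

*(ii) if $r\ge\rho$, then $(1+\rho)\Pr[U_\tau\ge d]\le F$.*

*Proof.* Write
$$A=\Pr[U_\tau<d],\quad a=\Pr[U_m<d],\quad C=\Pr[U_\tau\le B-d],\quad c=\Pr[U_m\le B-d].$$
Then $F=2-a-c$ and $C\ge\max\{A,c\}$. We claim that
$$a\le rA\qquad\text{and}\qquad r-A\le1-c.\tag{7}$$

Suppose $U_m<d$. Then every submission of size at most $B-d$ was served. So for each $0\le i<m$, we have both $U_i<d$ and $X_{m-1}-X_i<d$. These two events depend on disjoint sets of customers, which gives
$$a\le\Pr[U_i<d]\,\Pr[X_{m-1-i}<d].$$
Take square roots, average over $i$, and apply Cauchy–Schwarz. This yields $\sqrt a\le\sqrt{Ar}$.

For the second claim, suppose $X_\tau<d$ and $U_\tau\ge d$. Then a request larger than $B-d$ was served, so $U_m>B-d$. This proves (7).

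If $r\le\rho$, then $(1+\rho)C\ge c+rA\ge c+a$, which rearranges to (i). If $r\ge\rho$, then
$$(1+\rho)(1-A)\le(1+r)(1-A)=(1-rA)+(r-A)\le(1-a)+(1-c),$$
which is (ii). □

*Proof of Theorem 2.* Every integer $0\le u\le B$ satisfies
$$\sum_{d=1}^B\big(\mathbf 1\{u\ge d\}+\mathbf 1\{u>B-d\}\big)=2u .$$
Since $Z\le B$, some $d$ has $\int_0^MF_z\,dz\le2$. The summand is unchanged by $d\mapsto B+1-d$, so we may take $d\le(B+1)/2$.

Prices only rise along the sweep. On every sequence of types, $X_i$ is therefore nonincreasing in $z$, so $r_z$ is nondecreasing. Let $\rho=\sup_{z<1}r_z$. Lemma 3(i) applies on $[0,1)$ and Lemma 3(ii) applies on $[1,M)$. With Lemma 2, this gives
$$(1+\rho)(M-2)\le\int_0^MF_z\,dz-(1-\rho)\le1+\rho .$$
Thus $M\le3$, and (6) completes the proof. □

### B.3 Proof of Theorem 3

We use a standard stopping estimate.

**Lemma 4.** *If a menu has load $y$ and all requests have size at most $t$, then $\Pr[U_\tau\le t]\ge g(y/t)$.*

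*Proof.* The case $y=0$ is trivial. Let $\xi_i$ be the size submitted by customer $i$, or $0$ if she does not submit. Let $Y_i=\xi_1+\dots+\xi_i\ge U_i$. Pathwise,
$$\sum_i\xi_i\mathbf 1\{Y_{i-1}\le t\}\ge\min\{Y_m,t\}\ge t\Big(1-\prod_i(1-\xi_i/t)\Big).$$
Taking expectations gives $y\Pr[Y_\tau\le t]\ge t(1-e^{-y/t})$. □

Theorem 2 covers $k=1$, so let $k\ge2$ and $\gamma=k/(k+1)\ge2/3$. Measure sizes in units of $B$, so the stock is $1$. Let $W=\sum_nh_n$. If $\mu+W=0$ there is nothing to prove. Otherwise scale values so that $\mu+W=1+1/\gamma$. By (2), it suffices to find a minimum-order menu with revenue at least $1$.

Call a size *small* if it is at most $1/(k+1)$ and *large* otherwise. Split $W=W_s+W_l$ accordingly. For a given menu, put $a_1=\Pr[U_\tau\le\gamma]$ and $a_2=\Pr[U_\tau\le3\gamma/4]$. Small sizes have availability at least $a_1$. Since $1/k\le3\gamma/4\le1-1/k$, every requested size has availability at least $a_2$, and Lemma 4 applies at both thresholds.

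The properties of $\psi$ and its values at $0$, $1$, $9/4$ and $3$ give
$$\psi(x)\le1+\tfrac34x\ \ (0\le x\le3),\qquad\psi(x)\le x+\tfrac34\ \ (x\ge1),\qquad\psi(x)\le x+\tfrac38\ \ (x\ge\tfrac94).$$

By (3) and Lemma 4, a $\mu$-optimal menu with load $y\le9\gamma/4$ earns at least
$$(W+\mu y)\,g\Big(\frac{4y}{3\gamma}\Big)\ge\frac{W+\mu y}{1+y/\gamma}=1+\frac{(W-1)(1-y)}{1+y/\gamma}.\tag{8}$$
If $W\ge1$, then $p^{\rm hi}$ earns at least $1$ by (8).

So assume $\eta:=1-W>0$. Then $\mu=1/\gamma+\eta>0$, and $p^{\rm lo}$ has load $y=y_s+y_l\ge1$. By (8), we may assume $x:=y/\gamma>9/4$. Under $p^{\rm lo}$, the expected sales $u=\mathbb E[U_m]$ satisfy $u\ge y_sa_1+y_la_2\ge a_2$. Thus (3) gives
$$\mathrm{Rev}(p^{\rm lo})\ge u/\gamma+W_s(a_1-a_2)+a_2.\tag{9}$$

**Case 1: $W_s\ge1/4$.** We have $u\ge\mathbb E[U_\tau]\ge\gamma(1-a_1)+\frac34\gamma(a_1-a_2)$. So (9) is at least $1$.

**Case 2: $y_l<1$.** Lemma 4 gives $a_1\ge g(x)$ and $a_2\ge g(4x/3)\ge\frac34g(x)$. So (9) is at least
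$$g(x)\Big(x-\frac{y_l}{4\gamma}+\frac34\Big)\ge g(x)\Big(x+\frac38\Big)\ge1 .$$

**Case 3: $W_s<1/4$ and $y_l\ge1$.** Close the small sizes in $p^{\rm lo}$. A request can be blocked only after $k$ sales, and $k$ large sales use more than $\gamma$. By Lemma 4, every requested size has availability at least $g(x')$, where $x'=y_l/\gamma\ge1$. The revenue is at least
$$g(x')(\mu y_l+W_l)\ge g(x')(x'+\eta+W_l)\ge g(x')\big(x'+\tfrac34\big)\ge1 .\qquad\square$$

### B.4 Proof of Theorem 4

Give a job $(n,\lambda)$ the *weight* $n\min\{\lambda,T\}/T$, and let $B'=B(1+(L-1)/T)$.

Under any policy, the served jobs have total weight at most $B'$. Indeed, they use at most $BT$ GPU-slots within the horizon. A job for which $\min\{\lambda,T\}$ exceeds its number of slots within the horizon is active in slot $T$, and its excess is at most $L-1$. Such jobs hold at most $B$ GPUs in total.

Define demands for each pair $(n,\lambda)$ with $m=T$, and define loads and costs using weights in place of sizes. Given an adaptive policy, take the menu it posts in a uniformly random slot and close its infeasible entries. This random menu has expected load at most $B'$, and its objective in (1) equals the policy's revenue. Hence
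$$\mathrm{OPT}_{\rm ad}\le\mu B'+\sum_{n,\lambda}h_{n,\lambda}(\mu)\qquad\text{for all }\mu\ge0.$$
The proof of Lemma 1 applies with budget $B'$.

Let $U_\tau$ now be the occupancy seen by a uniformly random arrival. Availability depends on a job only through $n$, is nonincreasing in $n$, and is at least $1/T$. Identity (3) holds with the served weight in place of $U_m$. The sweep therefore gives $M\cdot\mathrm{Rev}(p)\ge\mathrm{OPT}_{\rm ad}$ for the best candidate $p$, with integrated served weight $Z\le B'$.

Lemma 2 holds with the same proof. Also $\mathbb E_z[U_\tau]$ is at most the expected served weight, because each job is seen by at most $\min\{\lambda,T\}$ arrivals. Taking $d=\lceil B/2\rceil$ and applying Markov's inequality,
$$M\le2+\int_0^M\Pr\nolimits_z[U_\tau\ge d]\,dz\le2+\frac{B'}d\le4+\frac{2(L-1)}T.\qquad\square$$
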